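\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{assmp}{Assumption}
\newtheorem{rmk}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\jp}[1]{\langle #1\rangle}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\att}{\mathrm{att}}

\title{A Variational Perspective on Mean-Field Training Time:\\ Polynomial for GELU and Attention, Exponential for Tanh}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Noisy gradient training of an infinitely wide layer converges globally under broad conditions, but the general bounds on its running time are exponential. It has been unclear for which architectures this cost is real. We show that the answer is governed by the \emph{recession unit}, the part of a neuron or attention head that grows quadratically with its weights. Mean-field Langevin training competes with every network of recession units in polynomial time, for arbitrary data and smooth convex losses. Conversely, most members of an exponentially large orthonormal family of binary targets take exponential time if they are orthogonal to the recession units. For two-layer networks this gives a dichotomy: GELU, SiLU, softplus and ELU train in polynomial time, whereas tanh and sigmoid can require exponential time. For multi-head softmax attention, with the query and key learning rates of very large heads damped, it gives a polynomial-time global guarantee. Merging the output and value matrices makes the same layer exponentially slower. The proof reads the training of one unit as a generative diffusion and uses a continuous-time evidence lower bound to control its density pointwise.
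\end{abstract}

\section{Introduction}

Training a wide layer can be viewed as moving a probability distribution over the weights of a single unit. If the loss is convex in the output of the layer, it is convex in this distribution. If Gaussian noise is added to the gradient, the distribution follows the \emph{mean-field Langevin dynamics}, which converges globally \citep{mei,hu}.

The known rates for this dynamics come from log-Sobolev inequalities \citep{nitanda,chizat22}. They require the output of a unit to be bounded, or a similar confinement condition, and in general they give a training time exponential in the inverse temperature. \citet{chizat22} points out that an ordinary two-layer network with trained output weights is not covered. \citet{wang} show that the hypotheses of the method fail for it.

\citet{wei} obtain a polynomial time bound for a different algorithm, which keeps re-initializing a small fraction of the neurons. Their argument needs the units to be exactly $2$-homogeneous in their weights. This excludes smooth activations such as GELU, and it excludes attention. For these units, it has remained open whether the exponential cost belongs to the dynamics or only to its analysis.

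We answer this question with an idea from generative modeling. \citet{huang} treat the Brownian motion of a stochastic differential equation (SDE) as a latent variable, and bound the log-density \emph{at a single point} by an evidence lower bound (ELBO). No stationary distribution is involved. We apply this idea to the weights of one unit and find that, at all times $t\geq1$, every configuration of polynomial size has density at least $e^{-\mathrm{poly}}$ (Section~\ref{sec:density}). We then construct an almost monotone quantity, which forces a rare but useful population to grow exponentially even when its units are not homogeneous (Section~\ref{sec:growth}). These facts give a polynomial-time guarantee relative to the recession units, and a converse shows that this benchmark is the appropriate one (Section~\ref{sec:main}). Finally, we classify activation functions by training time, and separate the two usual parameterizations of attention (Section~\ref{sec:apps}).

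\paragraph{Notation:}
The weights of a unit are $\theta=(r,z)\in\R^{p_r}\times\R^{p_z}$, with $p=p_r+p_z$. The block $z$ may be absent. The block $r$ contains the output weights $a\in\R^{p_a}$. We write $|\cdot|$ for Euclidean and Frobenius norms, $\jp{x}=(1+|x|^2)^{1/2}$, and $|x|_\Omega^2=x^\top\Omega x$. Outputs lie in a separable Hilbert space $\cH$ with inner product $(\cdot,\cdot)$, and $\|\cdot\|$ denotes its norm or an operator norm. We identify a law with its density and put $S(\nu)=\int\nu\log\nu$. The letters $c,C$ and the symbol $\lesssim$ involve universal constants only.

\section{Background}
\label{sec:background}

A unit is a map $\phi:\R^p\to\cH$. Typically $\cH$ is $L^2$ of an empirical or population input distribution; none of our bounds depends on its dimension. An infinitely wide layer with weight distribution $\mu$ outputs $\int\phi\dd\mu$. The loss $R:\cH\to[0,\infty)$ is convex with $1$-Lipschitz gradient, which covers the square, logistic and Huber losses.

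\begin{assmp}[\textbf{Units}]
\label{as:unit}
The map $\phi$ has a locally Lipschitz derivative and is linear in $a$. For some $L\geq1$,
\begin{align}
\|D_r\phi\|\leq L\jp{r},\qquad \|D_z\phi\|\leq L\jp{r}^2\jp{z},\qquad \|(D_r\phi)r-2\phi\|\leq L\jp{r}.
\label{eq:unit}
\end{align}
\end{assmp}

The first bound and linearity in $a$ give $\|\phi\|\leq L\jp r^2$. The third gives $\|\partial_s(s^{-2}\phi(sr,z))\|\leq L\jp{r}/s^2$ for $s\geq1$. Hence the \emph{recession unit} exists and satisfies
\begin{align}
\phi_\infty(r,z):=\lim_{s\to\infty}s^{-2}\phi(sr,z),\qquad \|\phi-\phi_\infty\|\leq L\jp{r},\qquad\|\phi_\infty\|\leq L|r|^2.
\label{eq:recession}
\end{align}
Table~\ref{tab:units} lists examples.

\begin{table}[t]
\centering
\begin{tabular}{lccc}
\toprule
Unit $\phi$ & $r$ & $z$ & $\phi_\infty$\\
\midrule
$a\sigma(w\cdot x)$ with GELU, SiLU, softplus, ELU & $(a,w)$ & absent & $a(w\cdot x)_+$\\
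$a\sigma(w\cdot x)$ with tanh, sigmoid, arctan & $(a,w)$ & absent & $0$\\
Attention head $W_OW_V\,\att_z(X)$ & $(W_O,W_V)$ & $(W_Q,W_K)$ & $\phi$\\
Merged head $W_{OV}\,\att_z(X)$ & $W_{OV}$ & $(W_Q,W_K)$ & $0$\\
\bottomrule
\end{tabular}
\caption{Units satisfying Assumption~\ref{as:unit} on bounded inputs (see Appendix~\ref{app:examples}).}
\label{tab:units}
\end{table}

Fix a weight decay $\lambda\in(0,1]$ and a temperature $\tau\in(0,1]$. Training follows
\begin{gather}
\mathrm{d}\theta_t=-\Omega(\theta_t)\nabla V_t(\theta_t)\dd t+\sqrt{2\tau\,\Omega(\theta_t)}\dd B_t,\qquad V_t(\theta)=(g_t,\phi(\theta))+\tfrac\lambda2|\theta|^2,
\label{eq:sde}\\
g_t=\nabla R(f_t),\qquad f_t=\E\,\phi(\theta_t),\qquad \mu_t=\mathrm{Law}(\theta_t).
\label{eq:self}
\end{gather}
The matrix of learning rates depends on a threshold $\kappa\geq1$:
\begin{align}
\Omega(\theta)=\mathrm{diag}\big(I_{p_r},\ \omega(r)I_{p_z}\big),\qquad \omega(r)=\min\{1,\kappa/|r|\}^4.
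\label{eq:omega}
\end{align}
When $z$ is absent, $\Omega=I$ and this is the standard mean-field Langevin dynamics. Otherwise it differs from the standard dynamics only by slowing $z$ in units with $|r|>\kappa$.

A solution is a process satisfying (\ref{eq:sde}) and (\ref{eq:self}) with $t\mapsto g_t$ continuous. Solutions exist (Appendix~\ref{app:calculus}), and our results hold for every solution. We assume that $\mu_0$ has a bounded density, and let $\Lambda\geq8$ be any upper bound on
\[
L,\quad p,\quad 1/\lambda,\quad 1/\tau,\quad R(0),\quad \E|\theta_0|^2,\quad \log\|\mu_0\|_\infty .
\]

The usual analysis compares $\mu_t$ with the Gibbs density proportional to $e^{-V_t/\tau}$. In our setting this function need not be integrable, since $V_t$ can tend to $-\infty$ quadratically. We will use those directions to answer the following question: \emph{which networks does training compete with in time polynomial in $\Lambda$?}

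\section{Marginal density of the weights}
\label{sec:density}

We start with the consequences of energy dissipation. Define
\[
v_t=-\nabla V_t-\tau\nabla\log\mu_t,\qquad \mathcal D_t=\int|v_t|_\Omega^2\dd\mu_t .
\]

\begin{lem}[\textbf{A priori bounds}]
\label{lem:apriori}
There is $M\in[\Lambda,\Lambda^C]$, independent of $\kappa$, such that $R(f_t)$, $\|g_t\|$ and $\E\jp{\theta_t}^2$ are at most $M$ for all $t$. Moreover $g$ is locally absolutely continuous, and
\[
\int_0^\infty \mathcal D_t\dd t\leq M,\qquad \int_0^\infty\|\dot g_t\|^2\dd t\leq M\kappa^4 .
\]
\end{lem}

Once the path $g$ is fixed, (\ref{eq:sde}) is an ordinary SDE, which we call the \emph{frozen dynamics}. We regard it as a generative model whose latent variable is the training noise. The observation to be explained is that a unit has weights $x$. As the inference process we take a Brownian bridge from $x$ back to the starting point, conditioned to stay in a ball.

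\begin{thm}[\textbf{Confined ELBO}]
\label{thm:elbo}
Let $\Gamma\geq\rho\geq8\sqrt{p}$ and $\tau\leq1$. Suppose that, on the ball $\{|\theta|\leq2\rho\}$, an SDE has diffusion coefficient $\sqrt{2\tau}I$ and a drift $b$ that is uniformly Lipschitz in space, with $|b|\leq\Gamma$. Fix $|y|\leq\rho$, and let $q(\cdot|y)$ be the density at time $1$ of the paths from $y$ that have not reached the boundary of the ball. Then for almost every $|x|\leq\rho$,
\begin{align}
\log q(x|y)&\geq\log\frac{\mathcal N(x;y,2\tau I)}2+\E_{\mathbb Q}\left[\frac1{2\tau}\int_0^1b\cdot\mathrm dX_s-\frac1{4\tau}\int_0^1|b|^2\dd s\right]\label{eq:elbo}\\
&\geq-\log2-2p-5\Gamma^2/\tau,\nonumber
\end{align}
where $\mathbb Q$ is the law of the bridge of $\sqrt{2\tau}B$ between $y$ and $x$, conditioned to stay in the open ball.
\end{thm}

\begin{rmk}[\textbf{Relation to the continuous-time ELBO}]
Rewriting the It\^o integral in (\ref{eq:elbo}) in reversed time produces the term $-\int\nabla\cdot b$ in the bound of \citet{huang}. We keep the forward form because it needs no bound on the derivative of the drift. Confining the inference process makes the coefficients outside the ball irrelevant.
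\end{rmk}

\begin{cor}[\textbf{Density floor}]
\label{cor:floor}
If $n\geq M$ and $\kappa\geq6n$, then $\mu_t(x)\geq\exp(-CM^5n^6)$ for every $t\geq1$ and almost every $|x|\leq3n$.
\end{cor}

The floor does not deteriorate with $t$. However long training has pushed mass away from a configuration, that much of it remains there.

\section{Growth of a rare population}
\label{sec:growth}

The floor lets us select a small population inside $\mu_s$ and follow it. Let $(\nu_t)_{t\geq s}$ evolve by the frozen dynamics from a bounded density with finite second moment. Define its size, energy and relative entropy by
\begin{gather*}
m_t=\int|r|^2\dd\nu_t,\qquad U_t=\int\Big[(g_t,\phi)+\tfrac\lambda2|r|^2\Big]\dd\nu_t,\\
G_t=\KL\Big(\nu_t\,\Big\|\,\mathcal N\big(0,\tfrac{m_t}{p_r}I\big)\otimes\mathcal N\big(0,\tfrac\tau\lambda I\big)\Big).
\end{gather*}
For homogeneous units with no noise and a constant $g$, the quotient $U_t/m_t$ is nonincreasing and determines the growth rate of $m_t$. Noise and inhomogeneity both break this monotonicity. One correction for each restores it:
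\begin{align}
\Phi_t:=\frac{U_t+\tau G_t}{m_t}+\frac{2M^2}{\sqrt{m_t}}.
\label{eq:Phi}
\end{align}

\begin{thm}[\textbf{Almost monotone quotient}]
\label{thm:quotient}
At almost every $t>s$ for which $m_t\geq1$ and $\Phi_t\leq0$,
\[
\frac{\mathrm d}{\mathrm dt}\log m_t\geq-4\Phi_t\qquad\text{and}\qquad\dot\Phi_t\leq2M\|\dot g_t\|.
\]
\end{thm}

The second inequality has no error term from the noise. This matters because the population must be followed for a time of order at least $1/\tau$, over which an It\^o correction of order $\tau$ would not be negligible.

If $\Phi$ starts out negative and $g$ moves little, the population grows exponentially. It cannot do so for long, because it is part of $\mu_t$, whose second moment is bounded. Therefore no recession unit can be very profitable while $g$ is nearly constant.

\begin{prop}[\textbf{No profitable recession unit}]
\label{prop:dual}
Let $n\geq M$, $\kappa\geq6n$, $s\geq1$ and $\Delta>0$. For all $|u|=1$ and $|z|\leq\Lambda$,
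\begin{align}
(g_s,\phi_\infty(u,z))+\frac\lambda2\geq-2M\int_s^{s+\Delta}\|\dot g_t\|\dd t-C\left(\frac{M^2}n+\frac{M^5n^6}\Delta\right).
\label{eq:dual}
\end{align}
\end{prop}

\section{Polynomial and exponential training time}
\label{sec:main}

Our benchmark is the best network of recession units. Let $\Pi$ be the set of nonnegative measures on $\{|r|=1,\ |z|\leq\Lambda\}$ with total mass $|\pi|\leq\Lambda$, and define
\[
J^\star=\inf_{\pi\in\Pi}\Big\{R\Big(\int\phi_\infty\dd\pi\Big)+\frac\lambda2|\pi|\Big\}.
\]
Any given network of recession units can be included by increasing $\Lambda$.

\begin{thm}[\textbf{Polynomial training time}]
\label{thm:main}
Under Assumption~\ref{as:unit}, let $\varepsilon\in(0,1]$ and $\kappa\geq(\Lambda/\varepsilon)^C$. Then
\begin{align}
R(f_t)+\lambda\E|a_t|^2\leq J^\star+\tau p_a+\varepsilon
\label{eq:main}
\end{align}
for all $t\in[0,\infty)$ outside a set of Lebesgue measure at most $\kappa^4(\Lambda/\varepsilon)^C$. When $z$ is absent, there is no condition on $\kappa$ and the exceptional set has measure $\mathrm{poly}(\Lambda/\varepsilon)$.
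\end{thm}

\begin{rmk}[\textbf{Reading the bound}]
(i) The theorem bounds the total time spent above the benchmark over an infinite horizon. In particular, (\ref{eq:main}) holds with probability $1-\delta$ at a uniform random time in an interval of length $\mathrm{poly}(\Lambda,\kappa,1/\varepsilon)/\delta$. (ii) The noise costs $\tau p_a$. For a scalar two-layer network $p_a=1$, so the temperature need not decrease with the input dimension. (iii) The drift is at most $\mathrm{poly}(\Lambda,\kappa)\jp\theta$, so the bound hides no exponential rescaling of time.
\end{rmk}

One might hope to replace $\phi_\infty$ by $\phi$ in the benchmark. The next theorem and the examples after it rule this out. Let $h$ be the Huber function, $h(u)=u^2/2$ for $|u|\leq1/2$ and $h(u)=|u|/2-1/8$ otherwise. The \emph{Huber risk} of a target $y$ is $R(f)=\E_x\,h(f(x)-y(x))$.

\begin{thm}[\textbf{Converse}]
\label{thm:converse}
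Let $\cH=L^2(P)$ for a finitely supported $P$, and suppose that $\theta\mapsto\phi(\theta)(x)$ satisfies Assumption~\ref{as:unit} for each input $x$. Let $y_1,\dots,y_N$ be orthonormal $\{\pm1\}$-valued functions, each orthogonal to every $\phi_\infty(\theta)$. Take $\mu_0=\mathcal N(0,I/p)$ and any $\lambda\in[0,1]$, $\tau\in(0,1]$, $\kappa\in[1,\infty]$. If
\[
(L+p)(1+T)\leq c\,(\tau N)^{1/12},
\]
then for at least half of the targets, training on the Huber risk has $R(f_t)\geq1/8$ for all $t\leq T$.
\end{thm}

\section{Activation functions and attention}
\label{sec:apps}

Our hard examples are the parities $\chi_I(\xi)=\prod_{i\in I}\xi_i$ of a uniform $\xi\in\{\pm1\}^d$. We encode the bits as the unit vector $x(\xi)=(\xi/\sqrt{2d},\,1/\sqrt2)$. Throughout this section $\mu_0=\mathcal N(0,I/p)$.

\subsection{A dichotomy for activation functions}

Call $\sigma\in C^1(\R)$ \emph{regular} if $\sigma'$ is bounded and Lipschitz and $u\sigma'(u)-\sigma(u)$ is bounded. All activations in Table~\ref{tab:units} are regular. A regular activation has asymptotic slopes $\alpha_\pm=\lim_{u\to\pm\infty}\sigma(u)/u$. We consider the unit $a\sigma(w\cdot x)$ on inputs $x\in\R^{d+1}$ with $|x|\leq1$ and last coordinate $1/\sqrt2$, which supplies the bias. Both layers are trained by the unmodified mean-field Langevin dynamics.

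\begin{cor}[\textbf{Activation dichotomy}]
\label{cor:act}
Fix a regular $\sigma$. The constants below may depend on $\sigma$.
\begin{enumerate}
\item Suppose $\alpha_+\neq\alpha_-$. Take any input distribution, any loss as in Section~\ref{sec:background}, and any ReLU network $f^\star=\sum_jc_j(w_j\cdot x)_+$ with $|w_j|\leq1$ and $\sum_j|c_j|\leq A$. Then
\[
R(f_t)\leq R(f^\star)+C_\sigma\lambda A+\tau+\varepsilon
\]
outside a set of times of measure $\mathrm{poly}(d,A,R(0),1/\lambda,1/\tau,1/\varepsilon)$. In particular, with inverse polynomial $\lambda$ and $\tau$, every parity is learned to Huber risk $\varepsilon$ in time $\mathrm{poly}(d,1/\varepsilon)$.
\item Suppose $\alpha_+=\alpha_-$. For large $d$, any $\lambda\in[0,1]$ and any $\tau\in[2^{-d/2},1]$, at least half of the parities with $|I|\geq2$ keep Huber risk at least $1/8$ until time $2^{\Omega(d)}$.
\end{enumerate}
\end{cor}

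The failure of tanh and sigmoid is a failure of optimization. A network of $d+1$ such neurons with polynomial weights approximates any parity.

\subsection{Factored and merged attention}

An input $X$ consists of a query token $x_0$ and tokens $x_1,\dots,x_k$, all of norm at most $1$. Define
\[
\att_z(X)=\sum_{j=1}^k\frac{\exp(W_Qx_0\cdot W_Kx_j)}{\sum_{i=1}^k\exp(W_Qx_0\cdot W_Kx_i)}\,x_j,\qquad z=(W_Q,W_K).
\]
The usual head outputs $W_OW_V\att_z(X)$, and we train its four matrices simultaneously. The merged head replaces $W_OW_V$ by one matrix, a common simplification in theoretical work.

\begin{cor}[\textbf{Attention}]
\label{cor:att}
\leavevmode
\begin{enumerate}
\item Take any distribution of sequences and any loss as in Section~\ref{sec:background}. Let $f^\star=\sum_jW_O^jW_V^j\att_{z_j}$ have any number of heads of the same shape as the trained ones, with $|z_j|\leq\Lambda$ and total nuclear norm $\sum_j\|W_O^jW_V^j\|_*\leq\Lambda/2$. With $\kappa=(\Lambda/\varepsilon)^C$, training the usual heads gives
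\[
R(f_t)\leq R(f^\star)+\lambda\sum_j\|W_O^jW_V^j\|_*+\tau p+\varepsilon
\]
outside a set of times of measure $\mathrm{poly}(\Lambda/\varepsilon)$, independently of the sequence length.
\item Take scalar outputs, head dimension $\mathrm{poly}(d)$, and tokens $x_0=(0,\dots,0,1)$, $x_1=x(\xi)$, $x_2=0$. With inverse polynomial $\lambda,\tau$ and polynomial $\kappa$, the usual heads learn every parity to Huber risk $\varepsilon$ in time $\mathrm{poly}(d,1/\varepsilon)$. The merged heads represent the same functions, but obey the lower bound of Corollary~\ref{cor:act}(2) for every $\kappa\in[1,\infty]$.
\end{enumerate}
\end{cor}

\begin{rmk}[\textbf{Damping and other modules}]
By Lemma~\ref{lem:apriori}, the damping (\ref{eq:omega}) acts on at most a fraction $M/\kappa^2$ of the heads at any time. Its purpose is to bound $\dot g$, since the sensitivity of a head to $z$ grows like $|r|^2$. Part 1 uses only boundedness and derivative bounds for the softmax. It also holds with $\att_z$ replaced by any smooth bounded module that is Lipschitz in its weights, such as a sigmoid gate.
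\end{rmk}

\section{Related work}

\paragraph{Mean-field Langevin dynamics}
Global convergence is due to \citet{mei} and \citet{hu}, and rates to \citet{nitanda} and \citet{chizat22}. For features bounded by $K$ and the logistic loss, the log-Sobolev constant in \citet[Proposition 5.1]{chizat22} is $(\lambda/\tau)e^{-2K/\tau}$. \citet{wang} handle unbounded output weights by minimizing over them exactly, and their global time bound is exponential in the dimension and in $1/\lambda$. \citet{tsipory} prove convergence of the empirical loss for finite-width networks. Our guarantee is an oracle inequality that does not depend on the number of samples.

\paragraph{Homogeneous and nearly homogeneous networks}
The closest work is \citet{wei}. The plan of letting a little mass in a descent direction grow exponentially while the residual moves slowly is theirs, and it builds on \citet{chizatbach}. Here that mass comes from Gaussian noise, and the growth argument has to survive both the noise and the lack of homogeneity. The quotient (\ref{eq:Phi}) is related to the normalized margin of \citet{lyu}. A bound on the defect in Euler's identity, like the last one in (\ref{eq:unit}), was used by \citet{cai} to study implicit bias. For noiseless flows, \citet{petit} study global convergence beyond homogeneous nonlinearities, and \citet{colombo} obtain rates for kernel discrepancies.

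\paragraph{Training attention}
Convergence of multi-head attention has been shown under realizability conditions near the initialization \citep{deora} and for structured tasks such as in-context linear regression \citep{chen}. \citet{barboni} study infinitely deep and wide transformers. \citet{arora} observed that a redundant linear factorization can accelerate training. Corollary~\ref{cor:att} gives an exponential instance of this effect.

\paragraph{Variational bounds on densities}
Theorem~\ref{thm:elbo} follows the latent Brownian motion viewpoint of \citet{huang}. Bounding transition densities by stochastic control is classical \citep{sheu}, and we claim no novelty for that principle.

\paragraph{Lower bounds for gradient methods}
Bessel's inequality for gradients appears in \citet{shamir}, and the comparison with a process that ignores the labels is the junk flow of \citet{abbe}. Bounds of that kind weaken as the number of parameters grows. We apply the comparison to a single unit, and use orthogonality to $\phi_\infty$ to keep rare units from affecting the output. By Theorem~\ref{thm:main}, some such condition is necessary at infinite width.

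\section{Conclusion and Discussion}

An evidence lower bound shows that noisy training keeps a small amount of mass at every moderate configuration of weights. Whether that mass can become useful in polynomial time depends on the recession unit. This separates GELU from tanh, and factored from merged attention, by an exponential factor in training time.

The results concern one layer, continuous time and infinite width. We prove no discretization bounds, and the polynomial exponents are large. Polynomial width should not be expected in this generality, because the targets include parities \citep{abbe}. For inhomogeneous units, Theorem~\ref{thm:main} compares the risk with networks of recession units, and does not assert fast convergence to the minimizer of the free energy. For attention, we do not know whether the damping of large heads can be removed.

\begin{thebibliography}{99}\small
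\bibitem[Abbe and Sandon(2023)]{abbe} E.~Abbe and C.~Sandon. Polynomial-time universality and limitations of deep learning. \emph{Comm. Pure Appl. Math.}, 2023.
\bibitem[Arora et~al.(2018)]{arora} S.~Arora, N.~Cohen, and E.~Hazan. On the optimization of deep networks: Implicit acceleration by overparameterization. \emph{ICML}, 2018.
\bibitem[Barboni et~al.(2026)]{barboni} R.~Barboni, M.~V. de~Hoop, T.~Furuya, and G.~Peyr\'e. Training infinitely deep and wide transformers. arXiv:2605.17660, 2026.
\bibitem[Bogachev et~al.(2015)]{bkrs} V.~Bogachev, N.~Krylov, M.~R\"ockner, and S.~Shaposhnikov. \emph{Fokker--Planck--Kolmogorov Equations}. AMS, 2015.
\bibitem[Cai et~al.(2025)]{cai} Y.~Cai, K.~Zhou, J.~Wu, S.~Mei, M.~Lindsey, and P.~Bartlett. Implicit bias of gradient descent for non-homogeneous deep networks. \emph{ICML}, 2025.
\bibitem[Chen et~al.(2024)]{chen} S.~Chen, H.~Sheen, T.~Wang, and Z.~Yang. Training dynamics of multi-head softmax attention for in-context learning. \emph{COLT}, 2024.
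\bibitem[Chizat(2022)]{chizat22} L.~Chizat. Mean-field Langevin dynamics: Exponential convergence and annealing. \emph{TMLR}, 2022.
\bibitem[Chizat and Bach(2018)]{chizatbach} L.~Chizat and F.~Bach. On the global convergence of gradient descent for over-parameterized models using optimal transport. \emph{NeurIPS}, 2018.
\bibitem[Chizat et~al.(2026)]{colombo} L.~Chizat, M.~Colombo, R.~Colombo, and X.~Fern\'andez-Real. Quantitative convergence of Wasserstein gradient flows of kernel mean discrepancies. arXiv:2603.01977, 2026.
\bibitem[Deora et~al.(2024)]{deora} P.~Deora, R.~Ghaderi, H.~Taheri, and C.~Thrampoulidis. On the optimization and generalization of multi-head attention. \emph{TMLR}, 2024.
\bibitem[Hu et~al.(2021)]{hu} K.~Hu, Z.~Ren, D.~\v{S}i\v{s}ka, and \L.~Szpruch. Mean-field Langevin dynamics and energy landscape of neural networks. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 2021.
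\bibitem[Huang et~al.(2021)]{huang} C.-W. Huang, J.~H. Lim, and A.~Courville. A variational perspective on diffusion-based generative models and score matching. \emph{NeurIPS}, 2021.
\bibitem[Lyu and Li(2020)]{lyu} K.~Lyu and J.~Li. Gradient descent maximizes the margin of homogeneous neural networks. \emph{ICLR}, 2020.
\bibitem[Mei et~al.(2018)]{mei} S.~Mei, A.~Montanari, and P.-M. Nguyen. A mean field view of the landscape of two-layer neural networks. \emph{PNAS}, 2018.
\bibitem[Nitanda et~al.(2022)]{nitanda} A.~Nitanda, D.~Wu, and T.~Suzuki. Convex analysis of the mean field Langevin dynamics. \emph{AISTATS}, 2022.
\bibitem[Petit et~al.(2026)]{petit} R.~Petit, C.~Poon, and G.~Peyr\'e. On the global convergence of gradient flow for wide shallow models beyond homogeneous nonlinearities. arXiv:2605.10775, 2026.
\bibitem[Shamir(2018)]{shamir} O.~Shamir. Distribution-specific hardness of learning neural networks. \emph{JMLR}, 2018.
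\bibitem[Sheu(1991)]{sheu} S.-J. Sheu. Some estimates of the transition density of a nondegenerate diffusion Markov process. \emph{Ann. Probab.}, 1991.
\bibitem[Tsipory et~al.(2026)]{tsipory} M.~Tsipory, O.~Gaash, I.~Harel, N.~Srebro, and D.~Soudry. Global convergence in deep networks via the second law of thermodynamics. arXiv:2610.24775, 2026.
\bibitem[Wang et~al.(2024)]{wang} G.~Wang, A.~Mousavi-Hosseini, and L.~Chizat. Mean-field Langevin dynamics for signed measures via a bilevel approach. \emph{NeurIPS}, 2024.
\bibitem[Wei et~al.(2019)]{wei} C.~Wei, J.~D. Lee, Q.~Liu, and T.~Ma. Regularization matters: Generalization and optimization of neural nets v.s.\ their induced kernel. \emph{NeurIPS}, 2019.
\end{thebibliography}

\appendix

\section{Calculus along the dynamics}
\label{app:calculus}

In this appendix $\kappa<\infty$. Since $\omega(r)\jp r^4\leq4\kappa^4$, Assumption~\ref{as:unit} gives
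\begin{align}
\|D\phi\,\Omega^{1/2}\|^2\leq L^2\jp r^2+4L^2\kappa^4\jp z^2\leq5L^2\kappa^4\jp\theta^2.
\label{eq:Dphi}
\end{align}
For a continuous path $g$, the frozen dynamics therefore has locally Lipschitz coefficients of linear growth. It has a unique strong solution, which is Markov and has locally bounded second moments. As $\omega$ does not depend on $z$, its Fokker--Planck equation is
\begin{align}
\partial_t\nu=-\nabla\cdot(\nu\,\Omega v),\qquad v=-\nabla V_t-\tau\nabla\log\nu .
\label{eq:fp}
\end{align}

We use the following interior regularity result \citep[Chapters 6 and 8]{bkrs}. Suppose the diffusion matrix is locally Lipschitz and locally uniformly elliptic, and the drift is locally bounded. Then, after the initial time, a probability solution has a continuous positive density whose spatial gradient is locally square integrable in space and time.

\begin{lem}[\textbf{Chain rules}]
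\label{lem:chain}
Let $(\nu_t)_{t\geq s}$ follow the frozen dynamics from a bounded density with finite second moment.
\begin{enumerate}
\item $\limsup_{t\downarrow s}S(\nu_t)\leq\log\|\nu_s\|_\infty$.
\item The function $t\mapsto\int|v|_\Omega^2\dd\nu_t$ is locally integrable on $[s,\infty)$. The entropy is locally absolutely continuous on $(s,\infty)$, with $\frac{\mathrm d}{\mathrm dt}S(\nu_t)=\int\nabla\log\nu_t\cdot\Omega v\dd\nu_t$.
\item If $\psi\in C^1$ and $|\psi|+|\nabla\psi|_\Omega^2=O(\jp\theta^2)$, then $\int\psi\dd\nu_t$ is locally absolutely continuous, with derivative $\int\nabla\psi\cdot\Omega v\dd\nu_t$.
\item For almost every $t$, $\int r_i\,\partial_{r_i}\log\nu_t\dd\nu_t=-1$ for each coordinate $r_i$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\nu_t^0$ be the law of the driftless process with the same noise and initial law. Given the Brownian path, this process translates $r$ and shifts $z$ by an amount that depends only on the initial $r$. Such a map preserves volume, so $\nu_t^0\leq\|\nu_s\|_\infty$. Girsanov's theorem and data processing give
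\[
S(\nu_t)\leq\log\|\nu_s\|_\infty+\KL(\nu_t\|\nu_t^0)\leq\log\|\nu_s\|_\infty+\frac1{4\tau}\int_s^t\!\!\int|\nabla V_{t'}|_\Omega^2\dd\nu_{t'}\dd t' .
\]
The inner integral is locally bounded by (\ref{eq:Dphi}), which proves part 1. Together with the second moment bound, this shows that $\int\nu_t|\log\nu_t|$ is bounded on bounded time intervals.

Take $\zeta=\zeta_0(\theta/\ell)$, where $\zeta_0$ is a smooth cutoff with values in $[0,1]$, equal to $1$ on the unit ball and to $0$ outside the ball of radius $2$. By interior regularity we may test (\ref{eq:fp}) against $\zeta(1+\log\nu)$. Using $(1+\log\nu)\nabla\nu=\nabla(\nu\log\nu)$, we obtain
\[
\frac{\mathrm d}{\mathrm dt}\int\zeta\nu\log\nu=\int\zeta\,\nabla\log\nu\cdot\Omega v\dd\nu-\int(1+\log\nu)\nabla\zeta\cdot\Omega\nabla V_t\dd\nu+\tau\int\nabla\cdot(\Omega\nabla\zeta)\log\nu\dd\nu .
\]
The functions $\nabla\zeta\cdot\Omega\nabla V_t$ and $\nabla\cdot(\Omega\nabla\zeta)$ are bounded uniformly in $\ell\geq1$ and vanish for $|\theta|<\ell$. The time integrals of the last two terms thus tend to zero as $\ell\to\infty$. For the first term,
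\[
\nabla\log\nu\cdot\Omega v\leq\frac1{2\tau}|\nabla V_t|_\Omega^2-\frac\tau2|\nabla\log\nu|_\Omega^2 .
\]
Fatou's lemma shows that $\iint|\nabla\log\nu|_\Omega^2\dd\nu\dd t$ is finite on bounded intervals. Dominated convergence then gives part 2.

For part 3, test against $\zeta\psi$. The term containing $\nabla\zeta$ is at most a constant times $\iint_{|\theta|\geq\ell}\jp\theta|v|_\Omega\dd\nu\dd t$, which tends to zero. Part 4 follows by integrating by parts with the same cutoff, since $r_i$ and $\partial_{r_i}\log\nu_t$ lie in $L^2(\nu_t)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:apriori}]
Apply part 3 to $\psi=(e,\phi)$ for $e\in\cH$. It shows that $f$ is locally absolutely continuous with $\dot f_t=\int D\phi\,\Omega v_t\dd\mu_t$. By (\ref{eq:Dphi}) and the smoothness of $R$,
\begin{align}
\|\dot g_t\|^2\leq\|\dot f_t\|^2\leq5L^2\kappa^4\,\E\jp{\theta_t}^2\,\mathcal D_t .
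\label{eq:gdot}
\end{align}
By parts 2 and 3, the free energy $R(f_t)+\frac\lambda2\E|\theta_t|^2+\tau S(\mu_t)$ has derivative $-\mathcal D_t$. Comparison with a Gaussian gives
\[
\tfrac\lambda4\E|\theta_t|^2+\tau S(\mu_t)\geq-\tfrac{\tau p}2\log\tfrac{4\pi\tau}\lambda\geq-2\pi\Lambda^2 .
\]
Using part 1 at time zero, we conclude that
\[
R(f_t)+\frac\lambda4\E|\theta_t|^2+\int_0^t\mathcal D_{t'}\dd t'\leq R(f_0)+\frac\lambda2\E|\theta_0|^2+\tau\log\|\mu_0\|_\infty+2\pi\Lambda^2 .
\]
A nonnegative function with $1$-Lipschitz gradient satisfies $\|\nabla R\|^2\leq2R$, and hence $R(f_0)\leq2R(0)+\|f_0\|^2$. Also $\|f_0\|\leq L(1+\Lambda)$. The right side is therefore at most $\Lambda^C$. All claims follow from this, $\|g_t\|^2\leq2R(f_t)$, and (\ref{eq:gdot}).
\end{proof}

\paragraph{Existence.}
Fix $T$ and consider continuous paths $g:[0,T]\to\cH$ with $\sup_t\|g_t\|\leq M+1$. By linear growth, the corresponding path laws of the frozen dynamics are tight, with $\sup_t|\theta_t|^2$ uniformly integrable. They form a relatively compact set in the $2$-Wasserstein distance, and they depend continuously on $g$ by uniqueness. Send $g$ to the projection of $t\mapsto\nabla R(\E\phi(\theta_t))$ onto the ball of radius $M+1$. This map is continuous with relatively compact range, so it has a fixed point by Schauder's theorem. Until the projection becomes active, the fixed point is a solution, and the proof above gives $\|g_t\|\leq M$. Hence the projection is never active. The same compactness and a diagonal argument extend the solution to $[0,\infty)$.

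\section{Proofs}
\label{app:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:elbo}]
Set $b=0$ outside the ball. Let $\mathbb W$ be the law of $X=y+\sqrt{2\tau}B$, and let $E$ be the event that $X$ stays in the open ball up to time $1$. Let $\log Z$ be the expression in brackets in (\ref{eq:elbo}). Girsanov's theorem for bounded drifts and uniqueness up to the exit time give
\[
q(x|y)=\mathcal N(x;y,2\tau I)\ \E_{\mathbb W}[Z\mathbf 1_E\mid X_1=x].
\]
Given $X_1=x$, we have $X_s=y+s(x-y)+\sqrt{2\tau}\beta_s$ for a standard bridge $\beta$. Doob's inequality gives $\E\sup_s|\beta_s|^2\leq16p$. Hence $\mathbb W(E\mid X_1=x)\geq1-32\tau p/\rho^2\geq1/2$. Jensen's inequality under $\mathbb Q$ now gives the first inequality.

In the filtration enlarged by $X_1$,
\[
\mathrm dX_s=\frac{X_1-X_s}{1-s}\dd s+\sqrt{2\tau}\dd\hat B_s,
\]
where $\hat B$ is a Brownian motion independent of $X_1$. Moreover,
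\[
\int_0^1\E\left[\frac{|x-X_s|}{1-s}\,\Big|\,X_1=x\right]\mathrm ds\leq\int_0^1\Big(2\rho+\sqrt{\tfrac{2\tau p}{1-s}}\Big)\mathrm ds\leq3\rho .
\]
With the It\^o isometry, this gives
\[
\E_{\mathbb W}\big[|\log Z|\,\big|\,X_1=x\big]\leq\frac{3\Gamma\rho}{2\tau}+\frac\Gamma{\sqrt{2\tau}}+\frac{\Gamma^2}{4\tau}\leq\frac{2\Gamma^2}\tau .
\]
Conditioning on $E$ at most doubles this bound. Finally, $\log\mathcal N(x;y,2\tau I)\geq-2p-\rho^2/\tau$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:floor}]
Take $\rho=3n$, so that $\rho^2\geq72M\geq64p$. On the ball of radius $6n\leq\kappa$ we have $\Omega=I$ and $|\nabla V_t|\leq\Gamma:=CM^2n^3$. By Markov's inequality, $\mu_{t-1}$ gives mass at least $1/2$ to $\{|y|\leq\rho\}$. Integrate Theorem~\ref{thm:elbo} over these $y$, and use $p,1/\tau\leq M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:quotient}]
Integrals are with respect to $\nu_t$, and $v$ is as in (\ref{eq:fp}), with $r$-component $v_r$. Define the defect
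\[
e_t=\int\big(g_t,(D_r\phi)r-2\phi\big).
\]
When $m\geq1$ we have $|e|\leq M^2\sqrt{1+m}\leq2M^2\sqrt m$. Parts 3 and 4 of Lemma~\ref{lem:chain} give
\begin{align}
\dot m=2\int r\cdot v_r=-4U-2e+2\tau p_r .
\label{eq:mdot}
\end{align}
Since $G\geq0$, it follows that $\dot m/m\geq-4U/m-4M^2/\sqrt m\geq-4\Phi$. This is the first claim, and it implies $\dot m\geq0$.

Put $F=U+\tau G$. Writing out the Gaussian densities in $G$,
\[
F_t=\int V_t+\tau S(\nu_t)+\frac{\tau p_r}2\log m_t+\text{const}.
\]
By the Cauchy--Schwarz inequality and (\ref{eq:mdot}), $\int|v|_\Omega^2\geq\int|v_r|^2\geq\dot m^2/(4m)$. Also $\|\int\phi\|\leq L(1+m)\leq2Mm$. Therefore
\begin{align*}
\dot F&=\Big(\dot g,\int\phi\Big)-\int|v|_\Omega^2+\frac{\tau p_r}2\frac{\dot m}m\\
&\leq2Mm\|\dot g\|+\frac{\dot m}m\Big(\frac{\tau p_r}2-\frac{\dot m}4\Big)=2Mm\|\dot g\|+\frac{\dot m}m\Big(U+\frac e2\Big).
\end{align*}
Differentiating $\Phi=F/m+2M^2/\sqrt m$ yields
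\[
\dot\Phi\leq2M\|\dot g\|+\frac{\dot m}{m^2}\Big(\frac e2-\tau G-M^2\sqrt m\Big)\leq2M\|\dot g\|.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dual}]
Let $\nu_s$ be uniform on the cube of side $1/(n^2\sqrt p)$ centered at $\theta^\star=(nu,z)$. The cube lies in the ball of radius $3n$, and
\[
S(\nu_s)=\log\|\nu_s\|_\infty=p\log(n^2\sqrt p)\lesssim Mn .
\]
Corollary~\ref{cor:floor} gives $\mu_s\geq e^{-K}\nu_s$ with $0\leq K\lesssim M^5n^6$. Both laws evolve by the same Markov kernel, so $\mu_t\geq e^{-K}\nu_t$ for $t\geq s$. In particular,
\begin{align}
m_{s+\Delta}\leq e^KM .
\label{eq:cap}
\end{align}

We next estimate $\Phi_s$. We have $n^2\leq m_s\leq n^2+1$. On the cube, $|\theta-\theta^\star|\leq n^{-2}$ and $\|D\phi\|\leq10Ln^3$. Together with (\ref{eq:recession}), this gives $\|\phi(\theta)-n^2\phi_\infty(u,z)\|\leq12Ln$ there. Hence
\[
U_s/m_s\leq(g_s,\phi_\infty(u,z))+\lambda/2+CM^2/n .
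\]
For the entropy term,
\[
\tau G_s\leq\tau S(\nu_s)+\frac{\tau p_r}2\Big(1+\log\frac{2\pi m_s}{p_r}\Big)+\frac\lambda2(\Lambda^2+1)+\frac{\tau p_z}2\log\frac{2\pi\tau}\lambda\lesssim M^2n .
\]
Combining the two estimates,
\begin{align}
\Phi_s\leq(g_s,\phi_\infty(u,z))+\lambda/2+CM^2/n .
\label{eq:Phi0}
\end{align}

Let $\gamma=-\Phi_s-2M\int_s^{s+\Delta}\|\dot g_t\|\dd t$, and suppose that $\gamma>0$. Part 1 of Lemma~\ref{lem:chain} gives $\limsup_{t\downarrow s}\Phi_t\leq\Phi_s<0$. So there is a maximal nonempty interval $(s,t^\star)\subset(s,s+\Delta)$ on which $\Phi<0$ and $m>1$. On this interval, Theorem~\ref{thm:quotient} shows that $\Phi\leq-\gamma$ and that $m$ is nondecreasing. By continuity $t^\star=s+\Delta$, and so $m_{s+\Delta}\geq e^{4\gamma\Delta}$. Comparing with (\ref{eq:cap}),
\[
\gamma\leq\frac{K+\log M}{4\Delta}.
\]
This inequality also holds when $\gamma\leq0$. Combining it with (\ref{eq:Phi0}) proves (\ref{eq:dual}).
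\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose $n=C_1M^3/\varepsilon$ and $\Delta=C_1M^6n^6/\varepsilon$, with $C_1$ large enough that the last term of (\ref{eq:dual}) has magnitude at most $\varepsilon/(2M)$. The hypothesis on $\kappa$ ensures $\kappa\geq6n$. If $z$ is absent, the dynamics does not depend on $\kappa$ and we set $\kappa=6n$.

Let $\pi\in\Pi$ and $f^\star=\int\phi_\infty\dd\pi$. Integrating (\ref{eq:dual}) against $\pi$ gives, for $t\geq1$,
\[
-(g_t,f^\star)\leq\frac\lambda2|\pi|+2M^2I_t+\frac\varepsilon2,\qquad I_t:=\int_t^{t+\Delta}\|\dot g_{t'}\|\dd t' .
\]
Linearity in $a$ gives $a\cdot\nabla_aV_t=(g_t,\phi)+\lambda|a|^2$. By part 4 of Lemma~\ref{lem:chain}, for almost every $t$,
\[
(g_t,f_t)+\lambda\E|a_t|^2-\tau p_a=-\int a\cdot(v_t)_a\dd\mu_t\leq\sqrt{M\mathcal D_t}.
\]
Convexity gives $R(f_t)-R(f^\star)\leq(g_t,f_t-f^\star)$. Adding the two bounds and taking the infimum over $\pi$,
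\[
R(f_t)+\lambda\E|a_t|^2\leq J^\star+\tau p_a+\frac\varepsilon2+\sqrt{M\mathcal D_t}+2M^2I_t .
\]
By Lemma~\ref{lem:apriori}, $\int_0^\infty M\mathcal D_t\dd t\leq M^2$ and $\int_0^\infty I_t^2\dd t\leq\Delta^2M\kappa^4$. Apply Markov's inequality to each of the last two terms at level $\varepsilon/4$. The set of times where (\ref{eq:main}) fails has measure at most
\[
1+\frac{16M^2}{\varepsilon^2}+\frac{64M^5\Delta^2\kappa^4}{\varepsilon^2}\leq\kappa^4(\Lambda/\varepsilon)^C.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
Put $u=(L+p)(1+T)$ and $\psi_j=(y_j,\phi)$. Let $\nu^j$ follow the frozen dynamics from $\mu_0$ with $g\equiv-y_j/2$, and let $\nu^0$ follow it with $g\equiv0$. These processes do not explode even if $\kappa=\infty$. Indeed, the drift of $r$ has linear growth in $r$, and given $r$ the drift of $z$ has linear growth in $z$.

\emph{Moments.} Orthogonality and (\ref{eq:recession}) give $|\psi_j|=|(y_j,\phi-\phi_\infty)|\leq L\jp r$. The last bound in (\ref{eq:unit}) then gives $|r\cdot\nabla_r\psi_j|\leq3L\jp r$. By It\^o's formula, under each $\nu^j$ and under $\nu^0$,
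\[
\frac{\mathrm d}{\mathrm dt}\E\jp r^4\lesssim(L+p)\big(\E\jp r^4\big)^{3/4}.
\]
Hence $\E\jp r^4\lesssim u^4$ and $\E\,\phi(\theta)(x)^2\lesssim u^6$ on $[0,T]$, for every $x$. Under $\nu^0$ the drift points inward, so $\frac{\mathrm d}{\mathrm dt}\E\jp\theta^6\lesssim p\,\E\jp\theta^4$ and $\E\jp\theta^6\lesssim u^3$.

\emph{Closeness.} By Bessel's inequality,
\[
\sum_j|\nabla\psi_j(\theta)|^2\leq\E_x|\nabla_\theta\phi(\theta)(x)|^2\leq2L^2\jp\theta^6 .
\]
Girsanov's theorem, with localization, and data processing give
\[
\frac1N\sum_j\sup_{t\leq T}\KL(\nu_t^0\|\nu_t^j)\leq\frac1{16\tau N}\sum_j\int_0^T\!\!\int|\nabla\psi_j|^2\dd\nu_t^0\dd t\lesssim\frac{u^6}{\tau N}.
\]
At least half of the indices $j$ satisfy this bound with twice the constant. Fix such a $j$.

\emph{Outputs.} The law $\nu_t^0$ is invariant under $a\mapsto-a$, so $\int\phi\dd\nu_t^0=0$. The Cauchy--Schwarz inequality and $\int(\sqrt\nu-\sqrt{\nu'})^2\leq\KL(\nu\|\nu')$ yield
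\[
\Big|\int\phi(\theta)(x)\dd\nu_t^j\Big|^2\leq2\KL(\nu_t^0\|\nu_t^j)\int\phi(\theta)(x)^2\dd(\nu_t^0+\nu_t^j)\lesssim\frac{u^{12}}{\tau N}.
\]
For small enough $c$, the output of $\nu_t^j$ is thus at most $1/4$ in absolute value, for all $x$ and $t\leq T$.

Now consider training on $y_j$, which starts from $f_0=0$. As long as $\|f_t\|_\infty\leq1/2$, the Huber risk has gradient exactly $-y_j/2$ and value at least $1/8$. Up to the first time that $\|f_t\|_\infty=1/2$, uniqueness for the frozen dynamics gives $\mu_t=\nu_t^j$. By continuity and the bound $1/4$, this time exceeds $T$.
\end{proof}

\section{Verification of the examples}
\label{app:examples}

For $\mu_0=\mathcal N(0,I/p)$ we have $\E|\theta_0|^2=1$ and $\log\|\mu_0\|_\infty\leq p^2$.

\begin{proof}[Proof of Corollary~\ref{cor:act}]
For $u=w\cdot x$, we have $(D_r\phi)r-2\phi=a(u\sigma'(u)-\sigma(u))$. So Assumption~\ref{as:unit} holds for each input, with $L$ depending only on $\sigma$. The recession unit is $a\sigma_\infty(w\cdot x)$, where
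\[
\sigma_\infty(u)=\alpha_-u+(\alpha_+-\alpha_-)u_+ .
\]

Suppose $\alpha_+\neq\alpha_-$, and pick $\eta\in\{\pm1\}$ with $\sigma_\infty(\eta)\neq0$. For $|u|\leq1$,
\[
u=\frac{\sigma_\infty(\eta(u+1))-\sigma_\infty(\eta)}{\sigma_\infty(\eta)},\qquad u_+=\frac{\sigma_\infty(u)-\alpha_-u}{\alpha_+-\alpha_-}.
\]
The constant $1$ is a linear function of $x$ with weight norm $\sqrt2$. Each ReLU neuron with $|w|\leq1$ is therefore a combination of three $\sigma_\infty$ neurons with bounded weights and coefficients. A term $c'\sigma_\infty(w\cdot x)$ is represented by an atom of mass $2|c'||w|$ at $(\mathrm{sign}\,c',\,w/|w|)/\sqrt2$. Thus $f^\star=\int\phi_\infty\dd\pi$ with $|\pi|\leq2C_\sigma A$, and Theorem~\ref{thm:main} applies with $p_a=1$.

A parity is a function of $\sum_{i\in I}\xi_i$. Its piecewise linear interpolation uses at most $d+1$ ReLUs, with coefficients at most $2$ and weight norms $O(d)$. So $R(f^\star)=0$ with $A=O(d^2)$, and it suffices to take $\lambda$ of order $\varepsilon/d^2$ and $\tau$ of order $\varepsilon$.

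If $\alpha_+=\alpha_-$, every recession unit is affine in $\xi$. It is then orthogonal to the $N=2^d-d-1$ parities with $|I|\geq2$, and Theorem~\ref{thm:converse} gives part 2.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:att}]
We have $|\att_z(X)|\leq1$. In a unit direction of $z$, each logit has a derivative $\delta_j$ with $|\delta_j|\leq|z|$. The derivative of $\att_z$ is $\sum_jq_j(\delta_j-\bar\delta)x_j$, where $q$ is the softmax vector and $\bar\delta=\sum_jq_j\delta_j$. Its norm is at most $|z|$. Second derivatives are likewise locally bounded, uniformly in $X$ and $k$.

Hence the usual head satisfies Assumption~\ref{as:unit} for each input with $L=1$ and $a=W_O$. It is bilinear in $(W_O,W_V)$, so $\phi_\infty=\phi$. The merged head satisfies the assumption with $L=1$, $a=r$ and $\phi_\infty=0$.

For part 1, refactor each head of $f^\star$ by its singular value decomposition, so that $|r_j|^2=2\|W_O^jW_V^j\|_*$. Apply Theorem~\ref{thm:main} with $\pi=\sum_j|r_j|^2\delta_{(r_j/|r_j|,\,z_j)}$.

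For part 2, a head on these tokens outputs $W_OW_Vx_1$ times the sigmoid of $W_Qx_0\cdot W_Kx_1$. Let the value read only the constant coordinate. For any $|b|\leq d+1$ and $\beta>0$, one head can then compute
\[
c'\,\mathrm{sigmoid}\Big(\beta\Big(\sum_{i\in I}\xi_i-b\Big)\Big)\qquad\text{with}\quad|r|^2\lesssim|c'|,\quad|z|^2\lesssim\beta d .
\]
A parity is a sum of at most $d+1$ threshold functions of $\sum_{i\in I}\xi_i$, with coefficients at most $2$ and thresholds at distance at least $1$ from every attained value. Replacing them by sigmoids gives uniform error at most $2(d+1)e^{-\beta}$. Take $\beta=C\log(2d/\varepsilon)$, $\lambda=c\varepsilon/d$ and $\tau=c\varepsilon/p$, and apply part 1.

With scalar outputs, every row vector $W_{OV}$ factors as $W_OW_V$, so the two parameterizations represent the same functions. Since $\phi_\infty=0$ for merged heads, Theorem~\ref{thm:converse} gives the lower bound.
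\end{proof}

\end{document}
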